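# A Round Lower Bound for Deterministic Minimization of a Separable Convex Function over a Finite Jump System

Claude

*Autonomous unpublished manuscript*

**Abstract** The greedy algorithm of Ando, Fujishige and Naitoh minimizes a separable convex function over a jump system contained in a box $[l,u]$ with at most

$$\Psi=\sum_{e\in E}\{u(e)-l(e)\}$$

moves, each found by one round of membership queries. We show that every deterministic algorithm making polynomially many membership queries needs $\Omega(\sqrt{\Psi}/\log\Psi)$ rounds in the worst case, even for a linear function on a delta-matroid. The bound inherited from matroids has exponent $1/3$. We also consider stronger queries, each of which fixes all but $d$ coordinates and lists all remaining feasible points. For $\sqrt{\Psi}\le d\le\Psi$ and polynomially many queries, we prove that the deterministic worst-case number of rounds is $\Psi/d$ up to logarithmic factors. For membership queries the exponent remains between $1/2$ and $1$.

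## 1. Introduction

Jump systems, due to Bouchet and Cunningham [3], are sets of integral points with a two-step exchange property. They include integral polymatroids, delta-matroids [2] and the degree sequences of the subgraphs of a graph. Ando, Fujishige and Naitoh [1] proved that a greedy algorithm minimizes a separable convex function over a finite jump system in at most $\Psi$ moves. Minamikawa [8] refined the choice of moves so that their number is at most the $\ell_1$-distance to a nearest optimal solution. Shioura and Tanaka [9] gave an algorithm that is polynomial in the dimension and $\log\Psi$. For a delta-matroid on $n$ elements we may take $\Psi=n$, and none of these bounds is sublinear in $n$.

An iteration of the greedy algorithm tests $O(n^2)$ points for feasibility, and these tests can be made simultaneously. We ask how many iterations can be saved by testing any polynomial number of points, chosen anywhere and in the light of all earlier answers.

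The closest earlier work is by Karp, Upfal and Wigderson [5]. They showed that a base of a matroid can be found deterministically in $O(\sqrt n)$ rounds of independence queries. They also showed that $\Omega((n/\log n)^{1/3})$ rounds of polynomially many queries are necessary, even with randomization. Khanna, Putterman and Song [6] later gave a randomized algorithm with exponent below $1/2$. The independent sets of a matroid form a jump system, so the lower bound of [5] applies to our problem. We know of no better one.

We prove that deterministic algorithms need $\Omega(\sqrt n/\log n)$ rounds on delta-matroids. More generally, if a query may leave $d$ coordinates free and $Q\ge 2$ queries are allowed in total, then

$$\Omega\left(\frac{n}{(d+\sqrt n)\log Q}\right) \tag{1.1}$$

rounds are necessary. The bound also holds for constant-factor approximation of the maximum cardinality, and for exact minimization over jump systems whose convex hull is a known box. For $d\ge\sqrt\Psi$ and polynomial $Q$ we match it, up to logarithmic factors, by a block version of the greedy algorithm that works on every finite jump system. We do not determine the exponent for membership queries, and we do not improve [5] for algorithms with unrestricted randomness.

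As in [5], our instances are direct sums whose summands are uncovered a few at a time. There a summand bounds the number of elements chosen from a hidden set. That set must be large enough for its count to be concentrated, which leads to the exponent $1/3$. Our summands forbid individual subsets of odd size. A hidden set then only has to meet the difference between a new query and an earlier one, so it can be much smaller.

## 2. Definitions

Let $E$ be a set of $n\ge1$ elements. A *step* is a unit vector of $\mathbf Z^E$ or its negative. For $x,y\in\mathbf Z^E$, let $\mathrm{St}(x,y)$ be the set of steps $s$ with $\|x+s-y\|_1<\|x-y\|_1$. A nonempty set $\mathcal F\subseteq\mathbf Z^E$ is a *jump system* if the following holds.

**(2-SA)** If $x,y\in\mathcal F$, $s\in\mathrm{St}(x,y)$ and $x+s\notin\mathcal F$, then $x+s+t\in\mathcal F$ for some $t\in\mathrm{St}(x+s,y)$.

We identify subsets of $E$ with their characteristic vectors and write $\triangle$ for symmetric difference. A jump system in $\{0,1\}^E$ is a *delta-matroid*, and its axiom reads as follows.

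**(EX)** If $Z,Z'\in\mathcal F$, $e\in Z\triangle Z'$ and $Z\triangle\{e\}\notin\mathcal F$, then $Z\triangle\{e,f\}\in\mathcal F$ for some $f\in(Z\triangle Z')-\{e\}$.

Property (EX) is preserved when every member is replaced by its symmetric difference with a fixed set. It is also preserved when we keep only the members contained in a fixed set.

We study the problem

$$\mathbf P:\quad\text{Minimize } w(x)=\sum_{e\in E}w_e(x(e))\quad\text{subject to } x\in\mathcal F, \tag{2.1}$$

where each $w_e$ is convex. An algorithm is given $w$, a point $x^0\in\mathcal F$, and integral vectors $l,u$ with $\mathcal F\subseteq[l,u]$. We call $\Psi=\sum_e\{u(e)-l(e)\}$ the *width* of the input.

A *$d$-query* consists of a point $x\in\mathbf Z^E$, not necessarily feasible, and a set $H\subseteq E$ with $|H|\le d$. Its answer is the entire set

$$\{z\in\mathcal F\mid z(e)=x(e)\text{ for all }e\in E-H\}. \tag{2.2}$$

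Thus a $0$-query is a membership query. For a delta-matroid we write a $d$-query as a pair $(X,H)$ of disjoint sets, with answer $\{Z\in\mathcal F\mid X\subseteq Z\subseteq X\cup H\}$.

In one *round*, an algorithm submits a list of queries and then receives all their answers. Computation between rounds is unrestricted. A *$(T,Q,d)$-algorithm* is a deterministic algorithm that uses at most $T$ rounds and at most $Q$ $d$-queries in total. The algorithm of [1] has $T=\Psi+1$, $Q=O(n^2T)$ and $d=0$.

Finally, take pairwise disjoint subsets of $E$, called *blocks*. For each block $B$, let $\mathcal O_B$ be any family of subsets of $B$ of odd size. We call

$$\mathcal F=\{Z\subseteq E\mid Z\cap B\notin\mathcal O_B\text{ for every block }B\} \tag{2.3}$$

a *parity system*. The freedom to discard arbitrary sets of one parity is known; Funk, Mayhew and Noble [4] use it to count delta-matroids.

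**Lemma 2.1:** *A parity system with $m$ blocks is a delta-matroid. It contains $\emptyset$ and a set of size at least $n-m$.*

Proof: Every set that meets each block evenly is feasible. This applies to $\emptyset$ and to a set obtained from $E$ by deleting one element from each block of odd size.

Let $Z,Z',e$ be as in (EX). Then $e$ lies in a block $B$ with $(Z\triangle\{e\})\cap B\in\mathcal O_B$. This intersection differs from $Z'\cap B$, so $B$ contains an element $f\ne e$ of $Z\triangle Z'$. The set $Z\triangle\{e,f\}$ meets $B$ evenly and agrees with $Z$ outside $B$. Hence it is feasible. □

## 3. An Adversary

Fix a $(T,Q,d)$-algorithm for parity systems on $E$, with $x^0=\emptyset$ and $w(Z)=-|Z|$. By adding empty rounds we may assume that it uses exactly $T$ rounds. We regard its output $Z$ as one more query $(Z,\emptyset)$, made in round $T+1$. Put

$$\sigma=\max\{d,\lceil\sqrt n\,\rceil\},\qquad h=\lceil\log_2(Q+1)\rceil+4,\qquad k=24\sigma h. \tag{3.1}$$

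In this section and the next we assume $h\le4\sigma$. Otherwise our lower bound will be trivial.

The adversary maintains the set $R$ of elements that lie in no block so far. It also maintains a family $\mathcal Y$ of *protected* sets. Once a set is protected, the feasibility of its subsets will never change.

**An adversary**

**Input:** a $(T,Q,d)$-algorithm.

**Output:** a parity system $\mathcal F$.

**Step 0:** Put $R\leftarrow E$, $\mathcal Y\leftarrow\emptyset$ and $i\leftarrow1$. There are no blocks, and $\mathcal F_0=2^E$.

**Step 1:** Receive the queries of round $i$. Call such a query $(X,H)$ *large* if

$$|X\cap R|>(i-1)(k+d)+k, \tag{3.2}$$

and *small* otherwise.

**Step 2:** Choose disjoint, possibly empty, sets $B_1,\dots,B_{2h}\subseteq R$ with the following properties.

- **(B1)** For every large query $(X,H)$ of this round and every $Y\in\mathcal Y$, each $B_j$ meets $X-Y$.
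- **(B2)** For every large query $(X,H)$ of this round, there is a $j$ such that $B_j\cap H=\emptyset$ and $|B_j\cap X|$ is odd.
- **(B3)** $|B_1\cup\dots\cup B_{2h}|\le\sigma h$.

**Step 3:** Make each $B_j$ a new block, with

$$\mathcal O_{B_j}=\{X\cap B_j\mid (X,H)\text{ is a large query of round }i,\ |X\cap B_j|\text{ is odd}\}. \tag{3.3}$$

Let $\mathcal F_i$ be the parity system defined by all blocks made so far. Answer the queries of round $i$ according to $\mathcal F_i$.

**Step 4:** Remove the new blocks from $R$. Add $X\cup H$ to $\mathcal Y$ for every small query $(X,H)$ of this round. If $i=T+1$, output $\mathcal F=\mathcal F_i$. Otherwise put $i\leftarrow i+1$ and go to Step 1.

(End)

**Remark 3.1:** The set $R$ only shrinks. Hence, by (3.2), after round $i$ we have

$$|Y\cap R|\le i(k+d)\qquad(Y\in\mathcal Y). \tag{3.4}$$

Consequently, whenever Step 2 is reached, every large query $(X,H)$ satisfies

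$$|X\cap R|>k,\qquad |(X-Y)\cap R|>k\quad(Y\in\mathcal Y). \tag{3.5}$$

□

## 4. Validity of the Adversary

This section proves the following theorem.

**Theorem 4.1:** *Every step of the adversary can be carried out. If the output $Z$ of the algorithm on the resulting system $\mathcal F$ is feasible, then*

$$|Z|\le26\sigma h(T+1). \tag{4.1}$$

*On the other hand, $\mathcal F$ has a member of size at least $n-2h(T+1)$.*

We first show that the adversary never contradicts itself, and then that the blocks exist.

**Lemma 4.2:** *If the first $i$ rounds have been carried out, then all answers given in them are correct for $\mathcal F_i$.*

Proof: Let $(X,H)$ be a query of a round $i'\le i$.

Suppose it is large, and take $B_j$ as in (B2). Every $Z$ with $X\subseteq Z\subseteq X\cup H$ satisfies $Z\cap B_j=X\cap B_j\in\mathcal O_{B_j}$. The answer is therefore empty for both $\mathcal F_{i'}$ and $\mathcal F_i$.

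Suppose it is small. Then $Y=X\cup H$ is protected from the end of round $i'$ onward. If $B$ is a block of a later round, (B1) shows that every member of $\mathcal O_B$ has an element outside $Y$. Thus $B$ excludes no subset of $Y$. It follows that $\mathcal F_{i'}$ and $\mathcal F_i$ contain the same subsets of $Y$. □

**Lemma 4.3:** *Whenever Step 2 is reached, there are sets satisfying (B1)–(B3).*

Proof: Suppose we are in round $i$. By Lemma 4.2, the queries received so far are those that the algorithm makes on the parity system $\mathcal F_{i-1}$. Their number is therefore at most $Q+1\le2^{h-4}$.

Put $p=1/(8\sigma)$, so that

$$2hp\le1,\qquad dp\le\frac18,\qquad pk=3h. \tag{4.2}$$

Place the elements of $R$ independently at random. Each goes into $B_j$ with probability $p$ for $j=1,\dots,2h$, and into none of these sets with probability $1-2hp$. We bound the probability that each property fails.

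[Property (B1)]: By (3.5), a given $B_j$ misses a given $X-Y$ with probability at most $(1-p)^k\le\exp(-3h)$. Hence (B1) fails with probability at most

$$2h\cdot2^{2h-8}\exp(-3h)\le2^{-8}. \tag{4.3}$$

[Property (B2)]: Fix a large query $(X,H)$. For $H$ to meet $h$ prescribed sets $B_j$, it must have a different element in each. This has probability at most $(dp)^h$. Thus $H$ meets at least $h$ of the sets with probability at most

$$\binom{2h}{h}(dp)^h\le2^{-h}. \tag{4.4}$$

Now fix a placement of $H\cap R$ for which this does not happen. Choose a set $K$ of $h$ indices $j$ with $B_j\cap H=\emptyset$. Since $X$ and $H$ are disjoint, the placement of $X\cap R$ still has its original distribution. The probability that $|X\cap B_j|$ is even for all $j\in K$ is

$$\mathbf E\prod_{j\in K}\frac{1+(-1)^{|X\cap B_j|}}2=2^{-h}\sum_{J\subseteq K}(1-2p|J|)^{|X\cap R|}. \tag{4.5}$$

For nonempty $J$ we have $0\le1-2p|J|\le1-2p$ by (4.2). Hence, by (3.5), the value (4.5) is at most $2^{-h}+\exp(-6h)\le2\cdot2^{-h}$. Adding (4.4) and summing over the large queries, we see that (B2) fails with probability at most

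$$2^{h-4}\cdot3\cdot2^{-h}=\frac3{16}. \tag{4.6}$$

[Property (B3)]: Since $n\le\sigma^2$, the expected size of the union is at most $2hpn\le\sigma h/4$. By Markov's inequality, (B3) fails with probability at most $1/4$.

The three bounds sum to less than $1$, so some placement has all three properties. □

Proof of Theorem 4.1: By Lemma 4.3 all rounds can be carried out. By Lemma 4.2 they reproduce the run of the algorithm on $\mathcal F$.

If the output $Z$ is feasible, its query has a nonempty answer and so is small. By (3.4), at most $(T+1)(k+d)$ elements of $Z$ lie in the final set $R$. By (B3), at most $(T+1)\sigma h$ elements lie outside it. Since $k+d+\sigma h\le26\sigma h$, we obtain (4.1).

There are $2h(T+1)$ blocks, so the last assertion follows from Lemma 2.1. □

## 5. A Block Greedy Algorithm

We now return to an arbitrary finite jump system and an arbitrary separable convex function.

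**Theorem 5.1:** *Let $d\ge3$ and $\Psi\ge1$, and put $g=\lfloor d/3\rfloor$ and $r=\lceil\Psi/g\rceil$. Problem $\mathbf P$ can be solved deterministically with at most $r^2$ $d$-queries in at most $r(\lceil\log_2r\rceil+1)$ rounds.*

The algorithm settles $g$ units of the width at a time. These units may need exchange partners anywhere in the ground set, so we first find a small set containing all the partners required. We do this by repeatedly merging bases, a familiar device in parallel spanning tree algorithms (see, e.g., [7]).

We begin with the usual expansion of each coordinate into units. Put

$$U_e=\{(e,i)\mid i\in\mathbf Z,\ l(e)<i\le u(e)\},\qquad U=\bigcup_{e\in E}U_e,\qquad c(e,i)=w_e(i)-w_e(i-1).$$

Then $|U|=\Psi$. For $Z\subseteq U$ define $\pi(Z)\in\mathbf Z^E$ by $\pi(Z)(e)=l(e)+|Z\cap U_e|$. Let $N=\{a\in U\mid c(a)<0\}$ and

$$\mathcal D=\{G\subseteq U\mid\pi(G\triangle N)\in\mathcal F\}. \tag{5.1}$$

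One $d$-query to $\mathcal F$ determines all members of $\mathcal D$ that agree with a given set outside $d$ given elements of $U$.

Order $U$ by nonincreasing $|c|$. We say that $G$ *precedes* $G'$ if the first element of $G\triangle G'$ belongs to $G'$. Let $G^*$ be the first member of $\mathcal D$ in this lexicographic order.

**Lemma 5.2:** *The family $\mathcal D$ is a delta-matroid, and $\pi(G^*\triangle N)$ is an optimal solution of $\mathbf P$.*

Proof: For the first assertion it suffices to check (EX) for $\pi^{-1}(\mathcal F)$. Let $Z,Z'$ belong to this family, let $a\in(Z\triangle Z')\cap U_e$, and suppose $\pi(Z\triangle\{a\})\notin\mathcal F$.

If $U_e$ meets both $Z-Z'$ and $Z'-Z$, choose $b\in U_e$ in the one that does not contain $a$. Then $\pi(Z\triangle\{a,b\})=\pi(Z)$. Otherwise changing $a$ is a step from $\pi(Z)$ to $\pi(Z')$. The second step given by (2-SA) is then realized by changing an element of $(Z\triangle\{a\})\triangle Z'$. This proves (EX).

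Give each $G\in\mathcal D$ the cost $\sum_{a\in G}|c(a)|$. Suppose $G\in\mathcal D$ differs from $G^*$ in one or two elements. The first of them belongs to $G$ and has the largest value of $|c|$, so $G$ costs at least as much as $G^*$. By [1, Corollary 4.2], a point of a finite jump system minimizes a separable convex function if no feasible point within $\ell_1$-distance two is better. Hence $G^*$ has minimum cost.

Finally, convexity gives

$$w(\pi(Z))\le w(l)+\sum_{a\in Z}c(a)=w(l)+\sum_{a\in N}c(a)+\sum_{a\in Z\triangle N}|c(a)|. \tag{5.2}$$

Equality holds when each $Z\cap U_e$ consists of the elements $(e,i)$ with the smallest indices $i$. Every point of $\mathcal F$ has such a preimage, and the second assertion follows. □

The next fact goes back to Bouchet [2]. We include a proof.

**Lemma 5.3:** *The inclusion-minimal members of a delta-matroid are the bases of a matroid.*

Proof: Let $A$ be a minimal member. Among the members of minimum size, choose $B$ with $|A\triangle B|$ least. If $e\in B-A$, then (EX) yields a member $(B-\{e\})\cup\{f\}$ with $f\in A-B$, contrary to the choice of $B$. Hence $B\subseteq A$, and so $B=A$. Thus all minimal members have the same size.

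Now let $A,A'$ be minimal and let $e\in A-A'$. By (EX) and the minimality of $A$, the set $(A-\{e\})\cup\{f\}$ is a member for some $f\in A'-A$. It has minimum size, so the base exchange axiom holds. □

**A block greedy algorithm**

**Input:** $w$, $l$, $u$ and $x^0\in\mathcal F$.

**Output:** an optimal solution of $\mathbf P$.

**Step 0:** Cut the ordered set $U$ into consecutive parts $I_1,\dots,I_r$ of size at most $g$. Choose $G$ with $\pi(G\triangle N)=x^0$, and put $j\leftarrow1$.

**Step 1:** Put $I=I_j$, $V=I_{j+1}\cup\dots\cup I_r$ and

$$\mathcal G=\{S\subseteq I\cup V\mid(G-I)\triangle S\in\mathcal D\}. \tag{5.3}$$

Let $M$ be the matroid on $I\cup V$ whose bases are the minimal members of $\mathcal G$.

**Step 2:** Begin with the list $I_{j+1},\dots,I_r$. While it has more than one set, pair up its sets, leaving at most one unpaired, and replace each pair by a maximal $M$-independent subset of its union. Let $W$ be the final set, or $\emptyset$ if the list is empty.

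**Step 3:** Among the members $S\in\mathcal G$ contained in $I\cup W$, choose one for which $S\cap I$ comes first. Put $G\leftarrow(G-I)\triangle S$.

**Step 4:** If $j=r$, output $\pi(G\triangle N)$. Otherwise put $j\leftarrow j+1$ and go to Step 1.

(End)

Proof of Theorem 5.1: The set $G$ always belongs to $\mathcal D$. Hence $\mathcal G$ is a delta-matroid containing $G\cap I$. In particular, $I$ spans $M$, and $M$ has rank at most $g$.

Let $H\subseteq V$ with $|H|\le2g$. One $d$-query lists the members of $\mathcal G$ contained in $I\cup H$. Since $I\cup H$ spans $M$, the minimal ones among them are exactly the bases of the restriction of $M$ to $I\cup H$. The query therefore determines a maximal independent subset of $H$, and this subset has size at most $g$.

Thus each replacement in Step 2 takes one query, and each pass through the list takes one round. Step 3 takes one more query. For each $j$ we use at most $r$ queries and $\lceil\log_2r\rceil+1$ rounds.

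It remains to show by induction that after Step 3 the set $G$ agrees with $G^*$ on $I_1\cup\dots\cup I_j$. By the induction hypothesis, $S^*=G^*\triangle(G-I)$ belongs to $\mathcal G$, where $G$ is the set used in Step 1. Hence $(G^*\cap I)\cup V$, which contains $S^*$, spans $M$.

Step 2 preserves the span of the union of the list, so $(G^*\cap I)\cup W$ also spans $M$. It therefore contains a base $S'\in\mathcal G$, and $S'\cap I\subseteq G^*\cap I$. Consequently the set $S\cap I$ chosen in Step 3 equals or precedes $G^*\cap I$. It cannot precede it, since the new $G$ would then precede $G^*$.

Thus $G=G^*$ at the end, and Lemma 5.2 completes the proof. □

## 6. The Main Result

**Theorem 6.1:** *Let $0<\rho\le1$. Suppose that a $(T,Q,d)$-algorithm, started from $\emptyset$, finds in every parity system on $n$ elements a member whose size is at least $\rho$ times the maximum. Then*

$$T+1\ \ge\ \frac{\rho\,n}{28\,\max\{d,\lceil\sqrt n\,\rceil\}\,(\lceil\log_2(Q+1)\rceil+4)}. \tag{6.1}$$

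*Consequently, the following hold for deterministic algorithms that solve $\mathbf P$ on all inputs of width $\Psi$ with a number of queries polynomial in $\Psi$.*

(i) *With membership queries, or $d$-queries for any $d\le\sqrt\Psi$, the worst-case number of rounds is $\Omega(\sqrt\Psi/\log\Psi)$.*

(ii) *For $\max\{3,\sqrt\Psi\}\le d\le\Psi$, the worst-case number of rounds is $\Omega(\Psi/(d\log\Psi))$, and $O((\Psi/d)\log\Psi)$ rounds suffice.*

Proof: If $h>4\sigma$, the right-hand side of (6.1) is less than $1$. Otherwise Theorem 4.1 gives

$$\rho\{n-2h(T+1)\}\le26\sigma h(T+1), \tag{6.2}$$

which implies (6.1).

For the lower bounds in (i) and (ii), take $\rho=1$, $[l,u]=[0,1]^E$ and $w(x)=-\sum_ex(e)$. Then $\Psi=n$. At least one round is necessary, so $T\ge(T+1)/2$. The upper bound in (ii) is Theorem 5.1. □

A jump system may omit integral points of its convex hull. The omitted points alone can force the same number of rounds.

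**Corollary 6.2:** *Inequality (6.1) with $\rho=1$ holds for every $(T,Q,d)$-algorithm that, started from $\mathbf 0$, minimizes $\sum_e(x(e)-1)^2$ over all jump systems with convex hull $[0,2]^E$.*

Proof: Let $\mathrm{odd}(x)$ be the set of coordinates at which $x$ is odd. For a parity system $\mathcal F$, put

$$\widehat{\mathcal F}=\{x\in\{0,1,2\}^E\mid\mathrm{odd}(x)\in\mathcal F\}. \tag{6.3}$$

This set contains $\{0,2\}^E$, so its convex hull is $[0,2]^E$.

To check (2-SA), let $s$ change the coordinate $e$. If $|x(e)-y(e)|=2$, take $t=s$. Otherwise $e\in\mathrm{odd}(x)\triangle\mathrm{odd}(y)$. Then (EX) supplies a coordinate $f$, and we take the step toward $y$ in that coordinate.

A $d$-query to $\widehat{\mathcal F}$ can be answered by one $d$-query to $\mathcal F$. The objective equals $n-|\mathrm{odd}(x)|$ on $\widehat{\mathcal F}$, so a minimizer yields a largest member of $\mathcal F$. □

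Since $Q$ enters (6.1) only through its logarithm, a small amount of randomness does not help.

**Corollary 6.3:** *Suppose an algorithm always uses at most $\beta$ random bits, $T$ rounds and $Q$ $d$-queries. If, started from $\emptyset$, it finds a largest member of every parity system on $n$ elements with positive probability, then*

$$T+2\ge\frac{n}{28\sigma(\beta+h+1)}, \tag{6.4}$$

*where $\sigma$ and $h$ are given by (3.1).*

Proof: Run the algorithm on all $2^\beta$ bit strings simultaneously. Test their outputs in one more round and return a largest feasible one. This is a $(T+1,\,2^\beta(Q+1),\,d)$-algorithm, to which Theorem 6.1 applies. □

Finally, the exponent $1/2$ in Theorem 6.1(i) is exact for our instances. The proof adapts the grouping method of [5].

**Theorem 6.4:** *A largest member of a parity system can be found deterministically in $O(\sqrt n)$ rounds of $O(n^{3/2})$ membership queries each.*

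Proof: Maintain the set $R$ of elements outside the blocks discovered so far, and a feasible set $X\subseteq R$. Initially $R=E$ and $X=\emptyset$. While $m=|R-X|$ is positive, choose $\lfloor\sqrt m\rfloor$ disjoint ordered groups of $\lfloor\sqrt m\rfloor$ elements of $R-X$. Test $X\cup P$ for every prefix $P$ of every group. If a whole group can be added to $X$, add one such group.

Otherwise each group has a shortest prefix $P$ with $X\cup P$ infeasible. The only block excluding this set is the block $B$ containing the last element of $P$. Hence

$$B=\{f\in E\mid(X\cup P)\triangle\{f\}\in\mathcal F\}. \tag{6.5}$$

One more round finds these blocks for all groups. Remove them from $R$ and from $X$, which remains feasible.

In either case $m$ decreases by at least $\lfloor\sqrt m\rfloor$. Thus $X=R$ after $O(\sqrt n)$ rounds. Now test each discovered block $B$ for feasibility. Add $B$ to $X$ if it is feasible, and otherwise add all but one of its elements. By (2.3), the result is a largest member of $\mathcal F$. □

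It remains open whether, on all finite jump systems, $O(\Psi^{1-\varepsilon})$ rounds of polynomially many membership queries suffice for some $\varepsilon>0$.
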